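# One Measure Identifies the Atoms, Two Identify the Base: Linearized Wasserstein Dictionary Learning with Generic Smooth Manifold Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized Wasserstein dictionary learning models a probability measure on $\mathbb R^d$ as the pushforward of a base measure by a nonnegative combination of optimal transport maps. We study its identifiability when atoms are carried by connected smooth manifolds of dimension at most $k$, where $1\le k<d$, and have smooth dual potentials. For a generic dictionary of $m$ atoms of dimension $k$ and a known base measure, we prove that a single measure with positive coefficients determines all the atoms, up to order, translation and scale, among representations by at most $m$ atoms. The number $m$ is arbitrary, and no sparsity or incoherence is assumed. If $m\ge d+1$ and the base density is also generic, two measures with pairwise distinct coefficient ratios determine both the dictionary and the base measure, the latter up to translation and dilation. Finally, for atoms filling closed manifolds in a $C^\infty$-compact class, and a known base density bounded above and below on a bounded convex set, we recover a generic dictionary from $n$ samples of one measure at rate $n^{-1/2+\eta}$ for every $\eta>0$.

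## 1 Introduction

Wasserstein dictionary learning represents probability measures as barycenters of learned atoms [2, 3]. Mallery, Aeron and Murphy [1] recently introduced a much cheaper variant, *linearized Wasserstein dictionary learning* (LWDL). It fixes a base measure $\rho$, encodes each atom by its optimal transport map $T_j$ from $\rho$, and synthesizes
$$\mu=\Big(\sum_{j=1}^m\lambda_jT_j\Big)_{\#}\rho,\qquad \lambda_j\ge0. \tag{1}$$
They bound the excess reconstruction risk and leave two questions open: whether the atoms are identifiable, and what role the base measure plays, in particular whether it can be learned. Both matter for interpretation, since a small reconstruction error alone does not give the learned atoms any meaning.

For smooth atoms of full dimension, the representation (1) can fail to be unique however many measures are observed (Example 3.3). We show that the situation is very different for atoms of lower intrinsic dimension, such as pen strokes in the plane or surfaces in space. An atom on a $k$-manifold is described by functions of $k$ variables, whereas $\mu$ supplies a function of $d>k$ variables. This surplus is enough to separate any finite number of atoms.

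We work with atoms on connected smooth manifolds that have smooth dual potentials, and compare the true dictionary with all such dictionaries of no larger size and dimension. Our contributions are the following.

1. For a generic dictionary and a known base, one measure identifies every atom that it uses (Theorem 3.1).
2. For a generic dictionary with $m\ge d+1$ and a generic base density, two measures with distinct coefficient ratios identify the atoms and the base together (Theorem 3.2). One measure does not suffice in general.
3. For a known base density bounded above and below, and a compact smooth class of closed manifolds, recovery of a generic dictionary is nearly Lipschitz stable and has a nearly parametric sample rate (Theorem 4.1).

The non-generic dictionaries form a meagre set, which a smooth random perturbation avoids almost surely (Proposition 2.4).

## 2 Models, Methods, and Related Work

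### 2.1 Notation and Background

We fix $1\le k<d$, and smooth means $C^\infty$. A *base measure* is a measure $\rho\in\mathcal P_2(\mathbb R^d)$ that is equivalent to Lebesgue measure on an open convex set $\Omega$. By Brenier's theorem [5], each $\nu\in\mathcal P_2(\mathbb R^d)$ equals $(\nabla v)_\#\rho$ for an a.e. unique gradient of a convex function $v$. Its *dual potential* is $v^*(y)=\sup_{x\in\Omega}\{\langle x,y\rangle-v(x)\}$.

We write $\operatorname{trdeg}$ for transcendence degree over $\mathbb Q$, and $d_H$ for the Hausdorff distance. Manifolds have no boundary, but need not be compact.

### 2.2 Manifold Atoms

**Definition 2.1.** The class $\mathbb T_k(\rho)$ consists of the Brenier maps $\nabla v$ of measures $\nu$ for which there is a connected smooth embedded manifold $M\subset\operatorname{supp}\nu$, of dimension at most $k$, such that $\nu(M)=1$ and $v^*$ is finite and smooth on $M$.

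The map itself may be discontinuous. We parameterize the true dictionary by its supports and dual potentials.

**Definition 2.2.** Let $N=N_1\sqcup\dots\sqcup N_m$, where each $N_j$ is a compact connected smooth $k$-manifold. A *generator* is a smooth map $F=(y,\psi):N\to\mathbb R^d\times\mathbb R$ such that $y$ embeds each $N_j$. Its atoms are
$$T_j=\nabla u_j,\qquad u_j(x)=\max_{s\in N_j}\{\langle x,y(s)\rangle-\psi(s)\}. \tag{2}$$
A point $s\in N_j$ is *exposed* if, for some $x\in\Omega$, it is the unique maximizer in (2) and is a nondegenerate critical point. The generator is *exposed* if every point of $N$ is.

We have $T_j\in\mathbb T_k(\rho)$ whenever the exposed part of $N_j$ is connected. This allows arcs and patches as well as closed manifolds. Exposed generators form a $C^2$-open set. For instance, if $y(N)\subset\Omega$ and $\psi=|y|^2/2$, then $F$ is exposed and $T_j$ is the nearest-point projection onto $y(N_j)$.

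### 2.3 Generic Dictionaries and Base Measures

**Definition 2.3.** Let $X$ be a $p$-manifold with a fixed countable atlas. A smooth map $f:X\to\mathbb R^\ell$ is *generic* if, for every $R$ and all distinct points $s_1,\dots,s_q$, the list of its partial derivatives of order at most $R$ at these points satisfies
$$\operatorname{trdeg}\ \ge\ q\ell\binom{R+p}{p}-qp. \tag{3}$$
A base measure is *generic* if its density is proportional to $\exp V$ for a generic $V\in C^\infty(\Omega)$.

The list has $q\ell\binom{R+p}{p}$ entries. Thus (3) permits only the $qp$ algebraic coincidences that one could arrange by moving the points.

**Proposition 2.4.** *Generic maps form a residual subset of $C^\infty(X,\mathbb R^\ell)$. Moreover, let $f_1,f_2,\dots$ span a dense subspace, and let $\xi_1,\xi_2,\dots$ be independent real random variables with densities. If $f_0+\sum_i\xi_if_i$ converges almost surely in $C^\infty$, then it is almost surely generic.*

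### 2.4 Related Work

For the model (1), Werenski et al. [4] recover the coefficients when the atoms and base are known. The bounds of [1] concern the objective value rather than the atoms. Uniqueness theorems for linear dictionary learning [6, 7] and nonnegative matrix factorization [8] use many observations, together with sparsity or separability. Lachapelle et al. [10] identify additive decoders whose summands depend on disjoint blocks of latent variables. In (1), all summands depend on the same $d$ variables, and $mk$ may be far larger than $d$.

The closest earlier results concern $k=1$. Atoms on straight segments have ridge functions as potentials, and Buhmann and Pinkus [9] identify sums of these. For curved atoms, the fibers of the $T_j$ form a web of hyperplanes. The Lie–Wirtinger theorem on double translation hypersurfaces and the converse of Abel's theorem show that relations on such webs have an algebraic origin; see [11]. For $k=1$, the local part of Theorem 3.1 is therefore close to classical results. We know of no counterpart for $k\ge2$, for an unknown base, or for recovery from samples.

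Our methods draw on several known ideas. Counting Taylor coefficients to exclude superpositions goes back to Hilbert, and jet counts are standard for relations on webs [11, 12]. Our growth index is modeled on the leading coefficient of Kolchin's dimension polynomial [13]. Proposition 2.4 is a form of multijet transversality. The estimator in Section 4 is the semi-dual estimator studied in [14], and its analysis uses an inequality of Delalande and Mérigot [15].

## 3 Identifiability of LWDL

We outline the proofs in Appendix B.1 and give them in full in the rest of Appendix B.

**Theorem 3.1 (one measure).** *Let $\rho$ be any base measure, let $T_1,\dots,T_m$ be the atoms of a generic generator, and let $\lambda_1,\dots,\lambda_m>0$. Suppose that*
$$\Big(\sum_{j=1}^m\lambda_jT_j\Big)_\#\rho=\Big(\sum_{l=1}^{m'}\kappa_lS_l\Big)_\#\rho, \tag{4}$$
*where $m'\le m$, $\kappa_l>0$ and $S_l\in\mathbb T_k(\rho)$. Then $m'=m$, and after relabeling there are $b_j\in\mathbb R^d$ such that*
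$$\kappa_jS_j=\lambda_jT_j+b_j\qquad\rho\text{-a.e.}$$
*The same conclusion holds if (4) is replaced by the assumption that $\sum_j\lambda_jT_j-\sum_l\kappa_lS_l$ is a.e. equal to an affine map.*

The competing atoms need not be generic, close to the true atoms, or of the same topology. The remaining ambiguities are symmetries of (1); centering and normalizing the atoms leaves only their order. A subfamily of a generic dictionary is generic, so the theorem also applies to the atoms used by a sparse code. Its last assertion covers the embeddings by displacement fields $T_j-\mathrm{Id}$ and by Kantorovich potentials $|x|^2/2-u_j$.

**Theorem 3.2 (two measures, unknown base).** *Let $\rho$ be a generic base measure, and let $T_1,\dots,T_m$ be the atoms of a generic generator, with $m\ge d+1$. Let the vectors $\lambda_j=(\lambda_j^1,\lambda_j^2)\in\mathbb R^2_{\ge0}$ be pairwise linearly independent. Suppose that*
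$$\Big(\sum_{j=1}^m\lambda_j^iT_j\Big)_\#\rho=\Big(\sum_{l=1}^{m'}\kappa_l^iS_l\Big)_\#\rho',\qquad i=1,2,$$
*where $\rho'$ is any base measure, $m'\le m$, $\kappa_l\in\mathbb R^2_{\ge0}\setminus\{0\}$ and $S_l\in\mathbb T_k(\rho')$. Then $m'=m$, and $\rho'=h_\#\rho$ for a map $h(x)=tx+z$ with $t>0$. After relabeling, there are $c_j>0$ and $b_j\in\mathbb R^d$ such that*
$$\lambda_j=c_j\kappa_j,\qquad S_j\circ h=c_jT_j+b_j\quad\rho\text{-a.e.}$$

The following examples explain the main hypotheses.

**Example 3.3 (full dimension).** Suppose that $u_1$ is uniformly convex and $u_2$ has bounded Hessian. Then $T_1-\varepsilon T_2$ is a Brenier map for small $\varepsilon>0$, and
$$\lambda_1T_1+\lambda_2T_2=\lambda_1(T_1-\varepsilon T_2)+(\lambda_2+\varepsilon\lambda_1)T_2$$
for all coefficients. For $k=d$, uniqueness therefore fails on an open set of smooth dictionaries, for any number of observations.

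**Example 3.4 (genericity).** Every orthonormal basis $(\mathbf e_j)$ gives a decomposition $x=\sum_j\langle x,\mathbf e_j\rangle\mathbf e_j$ into $d$ elements of $\mathbb T_1(\rho)$. Some dictionaries of manifold atoms are thus not identifiable from one measure.

**Example 3.5 (one measure does not determine the base).** Let $m\ge d$. By Lemma B.5, we may take $\Omega$ to be a ball near whose closure all $T_j$ are smooth and $T=\sum_j\lambda_jT_j$ is a diffeomorphism. Any sufficiently small perturbation of the generator gives a map $T'$ for which $h=(T')^{-1}\circ T$ is $C^2$-close to the identity. Then $h(\Omega)$ is convex, and the base $\rho'=h_\#\rho$ satisfies $T'_\#\rho'=T_\#\rho$.

## 4 Recovery Error Bounds for LWDL

Let $F^\lambda$ be the generator equal to $\lambda_jF$ on $N_j$, so that its atoms are $\lambda_jT_j$. For a generator $G$, let $\phi_G$ be the sum of its $m$ potentials (2). We measure the recovery error by
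$$\operatorname{err}(G)=\min_{\pi}\ \max_{j}\ \min_{a\in\mathbb R^{d+1}}d_H\big(G(N_{\pi(j)})+a,\ F^\lambda(N_j)\big),$$
where $\pi$ ranges over permutations. Up to the symmetries of the model, this controls the Hausdorff error in the support of each atom and, on bounded sets, the uniform error in its potential.

**Theorem 4.1.** *Let $\Omega$ be bounded, and let the density of $\rho$ lie between two positive constants. Let $F$ be a generic exposed generator and let $\lambda\in\mathbb R^m_{>0}$. Let $\mathcal K\subset C^\infty(N,\mathbb R^{d+1})$ be a compact set of exposed generators containing $F^\lambda$. For every $\eta\in(0,1/2)$ there is $C=C(\eta,F,\lambda,\mathcal K,\rho)$ such that the following hold.*

1. *For all $G\in\mathcal K$,*
$$\operatorname{err}(G)\le C\,\Big\|\nabla\phi_G-\sum_j\lambda_jT_j\Big\|_{L^1(\rho)}^{1-\eta}.$$
2. *Let $Y_1,\dots,Y_n$ be i.i.d. samples of the measure (1), and choose measurably*
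$$\widehat G\in\operatorname*{arg\,min}_{G\in\mathcal K}\Big\{\int\phi_G\,d\rho+\frac1n\sum_{i=1}^n\phi_G^*(Y_i)\Big\}.$$
*Then $\mathbb E\operatorname{err}(\widehat G)\le Cn^{-1/2+\eta}$.*

The class $\mathcal K$ may be infinite-dimensional. An example is $\{G:\|G-G_0\|_{C^r}\le M_r\text{ for all }r\}$, with $G_0$ exposed and $M_2$ small.

## 5 Conclusion

For generic smooth manifold atoms, low intrinsic dimension provides the identifiability that classical dictionary learning obtains from sparsity. It also makes a generic base measure identifiable. Our results concern unregularized transport maps, and the constant in Theorem 4.1 is not explicit. We do not show that $\widehat G$ can be computed efficiently, or that the penalized objective of [1] selects the true atoms. These questions remain open, as does the treatment of competitors that are nonsmooth or have more than $m$ atoms.

## Appendix A. Additional Technical Background

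### A.1 Regular Points

Call $x\in\Omega$ *regular* if each maximum in (2) is attained at a unique, nondegenerate point $\sigma_j(x)\in N_j$. Let $U$ be the set of regular points.

**Lemma A.1.** *If $\nabla v\in\mathbb T_k(\rho)$ has manifold $M$, then $\nabla v$ is a smooth submersion into $M$ on an open set of full measure. Likewise, $U$ is open and has full measure, and each $\sigma_j$ is a smooth submersion on $U$.*

*Proof.* Let $(y,\psi)$ parameterize $M$ and $v^*|_M$ locally. A point $s$ is critical for $\langle x,y(s)\rangle-\psi(s)$ when
$$Dy(s)^\top x=\nabla\psi(s). \tag{5}$$
The solutions $(x,s)$ form a $d$-manifold, and the degenerate ones are the critical points of its projection to $x$. By Sard's theorem, for a.e. $x$ all solutions are nondegenerate.

For a.e. $x$, the gradient $\nabla v(x)$ also exists and lies in $M$, and it is then a maximizer. Near such an $x$, the implicit function theorem extends this maximizer to a smooth, locally unique solution $\sigma$ of (5). Its derivative $(D^2\psi-\langle x,D^2y\rangle)^{-1}Dy^\top$ has full rank. The gradient of a convex function is continuous on the set where it exists, and $M$ is embedded. Hence $\nabla v=y\circ\sigma$ a.e. near $x$, and therefore everywhere near $x$.

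For a generator, the maximizer is unique wherever $u_j$ is differentiable. The same argument applies, and openness of $U$ follows from compactness of $N$. ∎

### A.2 Proof of Proposition 2.4

Fix $q$ and $R$, and let $J_f(\mathbf s)\in\mathbb R^D$ be the list of derivatives at a tuple $\mathbf s$. If (3) fails, then $J_f(\mathbf s)$ lies in an algebraic set $Y$ that is defined over $\mathbb Q$ and has codimension greater than $qp$. There are countably many such sets. The tuples of distinct points are covered by countably many compact sets $A$ in product charts. It therefore suffices to treat a single condition $J_f(A)\cap Y=\emptyset$, which is open in $f$.

Let $\mathcal W$ be the span of finitely many $f_i$, chosen so that $w\mapsto J_w(\mathbf s)$ maps $\mathcal W$ onto $\mathbb R^D$ for all $\mathbf s$ near $A$. For every $f$, the map $(\mathbf s,w)\mapsto J_{f+w}(\mathbf s)$ is a submersion. The preimage of $Y$ is thus a finite union of manifolds of dimension less than $\dim\mathcal W$, and its projection to $\mathcal W$ is null. This proves that the condition is dense. Conditioning on the remaining $\xi_i$ proves the almost sure statement. ∎

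### A.3 Standard Facts

We use the following facts in Appendix C.

**(F1)** Projections and closures of semialgebraic sets defined over $\mathbb Q$ are again such sets, and closure preserves dimension. The dimension of such a set is the largest transcendence degree of its points. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $\{f=0\}\subset\{g=0\}$, then $|g|\le C|f|^\gamma$ for some $\gamma\in(0,1]$ (Łojasiewicz's inequality). See [16].

**(F2)** On a ball or a compact manifold, a family bounded in every $C^r$ satisfies $\|f\|_{C^r}\le C_{r,\eta}\|f\|_{L^1}^{1-\eta}$ for all $r$ and all $\eta\in(0,1)$, by the Gagliardo–Nirenberg inequality. Its metric entropy in the uniform norm at scale $1/n$ is $O(n^\eta)$ for every $\eta>0$ [17, Theorem 2.7.1].

**(F3)** [15, Theorem 2.1] Let $\rho$ be as in Theorem 4.1. For probability measures $\mu_0,\mu_1$ supported in a fixed ball, with dual potentials $\psi_0,\psi_1$,
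$$\operatorname{Var}_{\mu_0}(\psi_1-\psi_0)\le C\int(\psi_1-\psi_0)\,d(\mu_0-\mu_1),$$
where $C$ depends only on $\rho$ and the ball.

## Appendix B. Proofs of the Identifiability Theorems

### B.1 Preliminary Discussion of Theorems 3.1 and 3.2

Put $e=d-k+1\ge2$. Locally, an atom depends on $e$ functions of $k$ variables: $d-k$ for its support and one for its dual potential. We measure this freedom by the transcendence degree of its Taylor coefficients.

A second representation of the same measure imposes linear equations on these coefficients. We show that the equations leave too little freedom for a generic dictionary, unless each competing atom has the same fibers as a true atom. A second count shows that atoms with the same fibers agree locally. Finally, we join the local identities along the supports of the competing atoms. This avoids any analysis of the sets where the maps are discontinuous.

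Throughout, $F$ is generic. On $U$ we write $H_j=D^2u_j$ and $K_j=\ker H_j$, a subspace of codimension $k$.

### B.2 Technical Lemmas

For a finite family $\mathbf g$ of smooth germs, possibly at different points, define its *growth* by
$$\tau(\mathbf g)=\limsup_{R\to\infty}\binom{R+k}{k}^{-1}\operatorname{trdeg}\{\text{derivatives of }\mathbf g\text{ of order}\le R\text{ at these points}\}.$$
Growth is monotone and subadditive. It is unchanged if we adjoin finitely many real constants or shift $R$ by a constant. Hence germs formed from $\mathbf g$ by differentiation, rational operations, composition and inversion have growth at most $\tau(\mathbf g)$.

A scalar germ in $k$ variables has growth at most $1$. By (3), any $q$ different scalar germs, each a component of $F$ at a point of $N$, have joint growth $q$.

Let $\omega_r=\binom{r+k-1}{k-1}$. We say that a sequence of vector spaces indexed by $r$ has *size* $c$ if its dimensions are $(c+o(1))\omega_r$.

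We sort Taylor terms into stages. Stage $r$ holds the term of degree $r$ of each germ, or the term of degree $r-1$ for germs that we designate as *shifted*. Suppose that, for large $r$, stage $r$ solves a linear system whose coefficients and right side lie in the field generated by the earlier stages and finitely many fixed constants. We call the associated homogeneous system the *symbol*.

**Lemma B.1.** *If the solutions of the symbol have size at most $c$, then $\tau(\mathbf g)\le c$.*

*Proof.* By Gaussian elimination, stage $r$ raises the transcendence degree by at most the dimension of the solution space. Now use $\sum_{r\le R}\omega_r=\binom{R+k}{k}$. ∎

For a subspace $K\subset\mathbb R^d$, let $E_r^i(K)$ be the space of homogeneous polynomials $P$ of degree $r$ with $\partial_\xi^{i+1}P=0$ for all $\xi\in K$. If $K$ has codimension $k$, then
$$\dim E^0_r(K)=\omega_r,\qquad \dim E^1_r(K)=\omega_r+(d-k)\omega_{r-1},$$
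so these spaces have sizes $1$ and $e$. If $K$ has smaller codimension, then $E^i_r(K)$ has size $0$ for every fixed $i$.

**Lemma B.2.** *Let $L_1,\dots,L_q$ be distinct subspaces of codimension $k$. The tuples $(Q_a)\in\prod_aE_r^i(L_a)$ with $\sum_aQ_a=0$ form a space of size $0$, uniformly in the subspaces.*

*Proof.* For $a\ne1$, choose $\xi_a\in L_a\setminus L_1$. Then $\prod_{a\ne1}\partial_{\xi_a}^{i+1}Q_1=0$. Each $\partial_{\xi_a}$ maps $E^i_r(L_1)$ into $E^i_{r-1}(L_1)$. Its kernel lies in $E^i_r(L_1+\mathbb R\xi_a)$, which has size $0$. The kernel of the product therefore has size $0$. The same argument applies to each $Q_a$. ∎

Let $w$ be a germ at $x$ whose Hessian has constant rank, and put $H=D^2w(x)$ and $K=\ker H$. Permute coordinates so that a principal block $H_{11}$ of that rank is invertible. We call this block the *pivot*, and set
$$Z(H)=\begin{pmatrix}-H_{11}^{-1}H_{12}\\ I\end{pmatrix}.$$
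The columns of $Z=Z(D^2w)$ span $\ker D^2w$, and $w$ satisfies the *rank equation* $Z^\top D^2w\,Z=0$. We write $Z_j=Z(H_j)$.

**Lemma B.3.** *Let $P$ be the symbol variable of $w$ at stage $r\ge3$.*

1. *The symbol of the rank equation is $P\in E^1_r(K)$. In particular, $\tau(w)\le e$ if the rank is at most $k$.*
2. *Suppose that $D^2\tilde w\,Z=0$, and let $\tilde P$ be the symbol variable of $\tilde w$. In the symbol of this equation, $P=0$ implies $\tilde P\in E^0_r(K)$.*
3. *Let $p=1$ and $Z^\top\nabla g=0$, with $g$ shifted, or let $p=2$ and $Z^\top D^2g\,Z=0$. For each $\xi\in K$ there is a vector $a_\xi$ with $Ha_\xi=\nabla\partial_\xi^{p-1}g(x)$. The symbol variable $Q$ of $g$ satisfies*
$$\partial_\xi^pQ=p\,\partial_{a_\xi}\partial_\xi P. \tag{6}$$

*Proof.* Each equation is rational in $D^2w$ and in $D^2\tilde w$ or $D^pg$. After $r-2$ differentiations it is affine in stage $r$, and its symbol is its linearization with coefficients frozen at $x$.

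Since $HZ=0$, the differential of $Z^\top HZ$ in a direction $X$ is $Z^\top XZ$. This gives part 1. For part 2, the symbol at $P=0$ is $D^2\tilde P\,Z=0$.

For part 3, the equation makes $\nabla\partial_\xi^{p-1}g(x)$ orthogonal to $K$, so $a_\xi$ exists. The matrix $HZ(H)$ has upper block $0$ and lower block $Z^\top HZ$. Hence $H\,dZ(X)=-XZ$ whenever $Z^\top XZ=0$. With $\xi=Zc$, the symbol is
$$\partial_\xi^pQ+p\,\langle Ha_\xi,\ dZ(D^2P)c\rangle=0,$$
which is (6). ∎

**Lemma B.4.** *At every $x\in U$, we have $\tau(u_1,\dots,u_m)\ge me$.*

*Proof.* Choose a local section $\iota_j$ of $\sigma_j$ with values in a coordinate $k$-plane through $x$. Then $\tau(\iota_j)\le k$, and near $\sigma_j(x)$ we have
$$y=\nabla u_j\circ\iota_j,\qquad\psi=\langle\iota_j,y\rangle-u_j\circ\iota_j.$$
Therefore $m(d+1)\le\tau(u_1,\dots,u_m)+mk$. ∎

The rank equations of $u_1,\dots,u_m$ already give a symbol whose solutions have size $me$. By Lemmas B.1 and B.4, no further equations can reduce this size.

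**Lemma B.5.**

1. *For $i\ne j$, the matrix $H_jZ_i$ does not vanish to infinite order at any point of $U$. In particular, the $K_j$ are distinct on a dense open subset of $U$.*
2. *If at least $d$ of the real numbers $c_j$ are nonzero, then $\sum_jc_jH_j$ is invertible a.e.*
3. *If $m\ge d+1$, then at a.e. point the only matrices $B$ for which all $H_jB$ are symmetric are the multiples of $I$.*

*Proof.* If part 1 failed, Lemma B.3(2) would restrict $(P_i,P_j)$ to a space of size at most $e+1<2e$, which is impossible.

For the other parts we prove a general claim. *Let $\Phi$ be a real polynomial in $m$ symmetric matrices that is nonzero at some tuple of matrices of rank at most $k$. Then $\Phi(H_1,\dots,H_m)\ne0$ a.e.*

Suppose the claim fails, and work in a ball on which the pivots are fixed. A symmetric matrix of rank $k$ with invertible pivot is a rational function of its free blocks $(H_{11},H_{12})$. Such matrices are dense among the symmetric matrices of rank at most $k$. Clearing denominators therefore gives a nonzero polynomial in the free blocks of the $H_j(x)$ that vanishes on a set of positive measure.

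Take a polynomial of least degree with this property. Its gradient, evaluated at the free blocks, is nonzero a.e. Choose a density point of its zero set at which this gradient is nonzero. The equation holds to infinite order there. Its symbol is $\sum_j\mathcal L_jP_j=0$, where the $\mathcal L_j$ are homogeneous second-order operators with constant coefficients. Since the free blocks are coordinates on $E^1_2(K_j)$, we may assume that $\mathcal L_1$ does not vanish on $E^1_2(K_1)$.

Choose linear coordinates with $K_1=\{z'=0\}$, and write $P_1=p_0(z')+\sum_iz_i''p_i(z')$. Then
$$(\mathcal L_1P_1)|_{z''=0}=\sum_{i\ge0}\mathcal D_ip_i,$$
where the $\mathcal D_i$ are homogeneous constant-coefficient operators, not all zero. A nonzero operator of this kind is surjective on homogeneous polynomials, because its adjoint in the Fischer inner product is multiplication by a nonzero polynomial. The equation thus removes at least $\omega_{r-2}$ dimensions. This reduces the size to at most $me-1$, and proves the claim.

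For part 2, apply the claim to the determinant. It is nonzero at the tuple with $\mathbf e_1\mathbf e_1^\top,\dots,\mathbf e_d\mathbf e_d^\top$ in $d$ positions where $c_j\ne0$, and zeros elsewhere.

For part 3, consider the tuple consisting of these $d$ matrices, $\mathbf 1\mathbf 1^\top$, and zeros. Symmetry then forces $\mathbf e_1,\dots,\mathbf e_d,\mathbf 1$ to be eigenvectors of $B^\top$, so $B$ is scalar. Some minor of order $d^2-1$ of the linear system for $B$ is thus nonzero at this tuple. Apply the claim to that minor. ∎

For scalar functions $g=(g_1,\dots,g_m)$, define
$$\mathcal E_1g=\Big(\sum_jg_j,\ (Z_j^\top\nabla g_j)_j\Big),\qquad \mathcal O_1g=(\nabla g_j)_j,$$
$$\mathcal E_2g=\Big(\sum_jg_j,\ (Z_j^\top D^2g_jZ_j)_j\Big),\qquad \mathcal O_2g=(D^2g_jZ_j)_j.$$

**Lemma B.6.** *Let $p\in\{1,2\}$, and let $x\in U$ be a point where the $K_j$ are distinct. If $\mathcal E_pg=0$ near $x$, then $\mathcal O_pg(x)=0$. This remains true if $\sum_jg_j$ is a polynomial instead of zero.*

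*Proof.* Suppose that the first entry of $\mathcal O_pg(x)$ is nonzero. Then (6) for $j=1$ has $a_\xi\notin K_1$ for some nonzero $\xi\in K_1$.

Consider the symbol for the family of all $u_j$ and $g_j$. Differentiating (6) once more along the same direction gives $Q_j\in E^p(K_j)$. Since $\sum_jQ_j=0$, Lemma B.2 confines $(Q_j)_j$ to a space of size $0$. It remains to count the solutions with all $Q_j=0$. They satisfy $\partial_{a_\xi}\partial_\xi P_1=0$, and both maps
$$E^1_r(K_1)\xrightarrow{\ \partial_\xi\ }E^0_{r-1}(K_1)\xrightarrow{\ \partial_{a_\xi}\ }E^0_{r-2}(K_1)$$
are onto. The total size is therefore at most $me-1$, contradicting Lemma B.4. ∎

### B.3 Local Identifiability

**Proposition B.7.** *Let $O\subset U$ be nonempty and open, and let $h$ be a diffeomorphism of $O$ onto an open subset of $\mathbb R^d$. Let $v_1,\dots,v_{m'}$, with $m'\le m$, be smooth on $h(O)$ and have Hessians of constant rank at most $k$. Put $S_l=\nabla v_l$, and assume one of the following.*

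*(A) $h=\mathrm{Id}$, the numbers $\lambda_j,\kappa_l$ are positive, and $\sum_j\lambda_jT_j-\sum_l\kappa_lS_l$ is affine.*

*(B) $m,\lambda_j,\kappa_l$ are as in Theorem 3.2, and $\sum_j\lambda_j^iT_j=\sum_l\kappa_l^iS_l\circ h$ for $i=1,2$.*

*Then $m'=m$, and a dense subset of $O$ is covered by balls on each of which*
$$\lambda_j=c_j\kappa_j,\qquad S_j\circ h=c_jT_j+b_j \tag{7}$$
*after relabeling. The labeling and the constants $c_j>0$, $b_j\in\mathbb R^d$ may depend on the ball.*

*Proof.* **Step 1: the symbol.** Let $P_j,P'_l,W$ be the symbol variables of $u_j,v_l,h$, with $h$ shifted, and put $B=Dh(x)$. We claim that, on a dense open set, the symbol determines $W$ from the other variables and implies
$$\sum_jA_j\nabla P_j(\xi)=\sum_lA_l'(\nabla P_l')(B\xi),\qquad\xi\in\mathbb R^d, \tag{8}$$
with all $A_j$ and $A'_l$ invertible. In case (A), we have $W=0$, $A_j=\lambda_jI$ and $A_l'=\kappa_lI$.

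In case (B), put $H^i=\sum_j\lambda_j^iH_j$. Differentiating the identities once gives $\sum_l\kappa^i_lD^2v_l=H^iB^{-1}$. Their symbol is therefore
$$\sum_j\lambda_j^i\nabla P_j(\xi)-\sum_l\kappa_l^i(\nabla P_l')(B\xi)=H^iB^{-1}W(\xi),\qquad i=1,2.$$
If $(\alpha,\beta)\ne0$, then at least $m-1\ge d$ of the numbers $\alpha\lambda_j^1+\beta\lambda_j^2$ are nonzero. By Lemma B.5, $\alpha H^1+\beta H^2$ is invertible a.e. The first equation thus determines $W$. Eliminating $W$ gives (8), with
$$A_j=(\lambda_j^2H^1-\lambda_j^1H^2)(H^1)^{-1},\qquad A_l'=(\kappa_l^2H^1-\kappa_l^1H^2)(H^1)^{-1}.$$
These matrices are invertible a.e. for the same reason.

**Step 2: matching the fibers.** Let $K'_l=\ker D(S_l\circ h)$. We restrict to a dense open set on which the $K_j$ are distinct. We also remove the boundaries of the finitely many closed sets on which two of the fields $K_j,K'_l$ agree. At a remaining point $x$, two fields that agree at $x$ agree near $x$.

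Adjoin all the rank equations, and the equation of Lemma B.3(2) for each pair of competitors with equal kernels. Competitors of rank less than $k$ contribute size $0$. Group the other terms of (8) by their kernel $K$. Every component of a term in this group lies in $E^1_{r-1}(K)$. By Lemma B.2, requiring (8) to hold separately in each group does not change the size of the solution space.

Consider a group with $b$ competitors. It contains at most one true atom, and each term of (8) determines its polynomial.

- Suppose the group contains a true atom. Its polynomial is then determined by those of the competitors. The group has size $0$ if $b=0$. If $b\ge1$, it has size at most $e+b-1$, by Lemma B.3(2).
- Suppose it contains no true atom. One competitor's polynomial is then determined by the others, so the size is at most $(b-1)e$.

Each group thus has size at most $be$. Since $e\ge2$, equality with $b\ge1$ requires exactly one competitor and one true atom. The sum of the numbers $b$ is at most $m$, while Lemmas B.1 and B.4 force the total size to be at least $me$. Therefore $m'=m$, and after relabeling $K_j'=K_j$ on a ball around $x$.

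**Step 3: matching the maps.** On this ball, apply Lemma B.6 with $p=1$ to each coordinate of $g_j=\lambda_j^iT_j-\kappa_j^iS_j\circ h$, omitting $i$ in case (A). It shows that every $g_j$ is constant. The maps $T_j$ and $S_j\circ h$ are nonconstant, and $\lambda_j,\kappa_j$ are nonzero and nonnegative, so (7) follows. ∎

### B.4 From Local to Global

**Lemma B.8.** *Let $M\subset\mathbb R^d$ be a connected smooth embedded $k$-manifold, and let $c_1,\dots,c_m>0$. Consider a family of nonempty open subsets of $M$, called patches, whose union is dense. Suppose that each patch lies in $c_jy(N_j)+b$ for some pair $(j,b)$.*

1. *The pair $(j,b)$ is the same for all patches. There is a local diffeomorphism $\sigma:M\to N_j$ with $q=c_jy(\sigma(q))+b$ for all $q\in M$.*
2. *Suppose that a smooth function on $M$ has the form $\alpha\psi(\sigma(q))+\langle z,q\rangle+\gamma$ on each patch. Then $(\alpha,z,\gamma)$ is the same for all patches.*

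*Proof.* Put $\hat y=c_jy$ on $N_j$. For $q\in M$ and $s\in N_j$, write $q\sim s$ if the manifolds $M-q$ and $\hat y(N_j)-\hat y(s)$ have contact of infinite order at $0$. This relation is closed. Since the patches are dense and $N$ is compact, every $q$ is related to some $s$.

This point $s$ is unique. Given two such points $s\ne\tilde s$, write both manifolds as graphs over the same coordinate $k$-plane. The derivatives of $y$ at $\tilde s$ are then rational functions of the derivatives of $k$ of its components there, the derivatives of $y$ at $s$, and finitely many constants. The two germs of $y$ would have joint growth at most $d+k<2d$, contradicting genericity. The resulting map $\sigma:M\to N$ has a closed graph and a compact target, so it is continuous. Its image lies in a single $N_j$.

We next show that $\sigma$ is smooth. Locally, write $M$ and $\hat y(N_j)$ as graphs of maps $\beta_M$ and $\beta$ over the same coordinate plane. In these coordinates,
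$$\partial^\alpha\beta_M=(\partial^\alpha\beta)\circ\sigma\qquad\text{for all }|\alpha|\ge1.$$
At each point, the gradients of the components of these $\partial^\alpha\beta$ span $\mathbb R^k$. Otherwise all Taylor terms of $\beta$ of degree at least two would be constant in one fixed direction. This would give $\tau(\beta)=0$ and $\tau(y)\le k<d$. Hence $k$ of these components form local coordinates, and the displayed identity shows that $\sigma$ is smooth.

The smooth map $q\mapsto q-\hat y(\sigma(q))$ is constant on each patch. Its differential vanishes on a dense set, so it is constant on $M$. This proves part 1.

For part 2, the $d+2$ functions $1,q_1,\dots,q_d,\psi\circ\sigma$ have linearly independent Taylor series at every point of $M$. Indeed, a relation would reduce the growth of a germ of $F$ to at most $d$. Near any point, we can therefore choose $d+2$ derivatives, possibly of order zero, whose values on these functions form an invertible matrix. Cramer's rule gives smooth functions that equal $(\alpha,z,\gamma)$ on each patch. By density they are locally constant, and connectedness finishes the proof. ∎

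### B.5 Proof of Theorem 3.1

Both maps in (4) are gradients of convex functions, so they agree a.e. by Brenier's theorem. It thus suffices to prove the last assertion of the theorem.

By Lemma A.1, there is an open set $O\subset U$ of full measure on which each $S_l$ is a smooth submersion into its manifold $M_l$. Proposition B.7(A) gives $m'=m$ and a family of balls, with dense union, on which (7) holds. In particular, $\dim M_l=k$ for every $l$.

Fix $l$. The images of these balls under $S_l$ are open in $M_l$. Their union is dense: a nonempty open subset of $M_l$ has positive mass, so its preimage in $O$ is nonempty and open. These images are therefore patches for the constants $c_j=\lambda_j/\kappa_l$.

By Lemma B.8(1), the index $j$ matched with $l$ and the translation in (7) do not depend on the ball. Hence $\kappa_lS_l-\lambda_jT_j$ is constant on a dense subset of $O$, and by continuity on all of $O$. The matching is a bijection because it is one on any single ball. ∎

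### B.6 Proof of Theorem 3.2

Write $T^i=\sum_j\lambda_j^iT_j$, $S^i=\sum_l\kappa_l^iS_l$ and $\mu^i=T^i_\#\rho$.

**Step 1: a common change of variables.** By Lemma B.5, $DT^i$ is positive definite on an open set of full measure. The gradient of a convex function is injective on the set where its Hessian is positive definite. So $T^i$ is a diffeomorphism on this set, and $\mu^i$ is absolutely continuous.

By Lemma A.1, all the $S_l$ are smooth submersions into their manifolds on an open set of full $\rho'$-measure. The critical values of $S^i$ there are null by Sard's theorem. Since $S^i_\#\rho'=\mu^i$, its critical points are $\rho'$-null. It follows that $h_i=(S^i)^{-1}\circ T^i$ is a diffeomorphism between open sets of full measure, and that it pushes $\rho$ to $\rho'$.

The map $\vartheta=h_2^{-1}\circ h_1$ preserves $\rho$. On an open set of full measure, it therefore satisfies
$$V=V\circ\vartheta+\log|\det D\vartheta|. \tag{9}$$
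Its germ at a point $x$ is built from finitely many potentials whose Hessians have constant rank at most $k$. By Lemma B.3(1), its derivatives of order at most $R+1$ have transcendence degree $O(R^k)$.

Suppose that $\vartheta(x)\ne x$. Differentiating (9) shows that the derivatives of $V$ of order at most $R$ at $x$ and $\vartheta(x)$ have joint transcendence degree at most $\binom{R+d}{d}+O(R^k)$. By (3), this degree is at least $2\binom{R+d}{d}-2d$. Since $k<d$, this is impossible for large $R$. Thus $h_1=h_2=:h$ on an open set $O$ of full measure, and Proposition B.7(B) applies.

**Step 2: $h$ is locally a dilation followed by a translation.** On a ball where (7) holds,
$$c_jH_j(Dh)^{-1}=(D^2v_j)\circ h$$
is symmetric for every $j$. By Lemma B.5(3) and continuity, $Dh=t(x)I$. Each coordinate of $h$ then depends only on the corresponding coordinate of $x$. As $d\ge2$, the function $t$ is constant. It is positive because both $DT^1$ and $DS^1$ are positive definite. Thus $h(x)=tx+z$ on the ball.

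**Step 3: the constants are global.** Fix $l$. As in Appendix B.5, the images of the balls under $S_l\circ h$ are patches of $M_l$, now for the constants $c_j=|\lambda_j|/|\kappa_l|$. By Lemma B.8(1), the identity $S_l\circ h=c_jT_j+b$ holds with the same $(j,b)$ on every ball.

Integrating this identity on a ball gives
$$v_l(tx+z)=t\big(c_ju_j(x)+\langle b,x\rangle\big)-\gamma$$
for a constant $\gamma$. At $q=c_jT_j(x)+b$, we obtain
$$v_l^*(q)=\langle tx+z,q\rangle-v_l(tx+z)=tc_j\,\psi(\sigma(q))+\langle z,q\rangle+\gamma.$$
By Lemma B.8(2), the pair $(t,z)$ is the same on all balls. Continuity extends these identities to $O$. Since $h_\#\rho=\rho'$, the theorem follows. ∎

## Appendix C. Proofs for the Recovery Error Bounds

### C.1 Technical Lemmas

We first show that no point of an atom is hidden by the singularities of the other atoms.

**Lemma C.1.** *If $F$ is generic and exposed, then $\sigma_j(U)=N_j$ for every $j$.*

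*Proof.* Fix $s\in N_j$, and let $\Lambda$ be the affine $(d-k)$-plane of solutions $x$ of (5). On a nonempty relatively open subset of $\Lambda\cap\Omega$, the point $s$ is the unique nondegenerate maximizer on $N_j$. Suppose that this subset misses $U$. For each $i$, the set where the $i$-th maximum is nonunique or degenerate is closed. One of these sets, with $i\ne j$, must therefore contain a relatively open ball $\Lambda_0\subset\Lambda$.

Call a point of $\Lambda$ *rational* if its coordinates lie in the field generated by the first derivatives of $F$ at $s$. Rational points are dense in $\Lambda$. We will find $q$ points of $N$, including $s$, at which the derivatives of order at most two lose more than $qk$ in transcendence degree. This contradicts (3).

Suppose first that $u_i$ is affine on some ball in $\Lambda_0$. All points of that ball then have the same maximizers in $N_i$. Choose two distinct rational points $x_1,x_2$ in it. Each maximizer $s'$ satisfies
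$$Dy(s')^\top(x_1-x_2)=0,\qquad\nabla\psi(s')=Dy(s')^\top x_1,$$
which is a loss of $2k$. Two maximizers give a loss of $4k$ with $q=3$. A single degenerate maximizer also satisfies $\det(D^2\psi(s')-\langle x_1,D^2y(s')\rangle)=0$, which gives a loss of $2k+1$ with $q=2$.

Otherwise, the gradient of the convex function $u_i|_{\Lambda_0}$ takes infinitely many values. Choose $k+1$ points where it exists and has distinct values. Their sets of maximizers are disjoint and compact, and they remain disjoint when we move to nearby rational points. At each of these points, select either two maximizers or one degenerate maximizer. Every selected maximizer loses $k$ through (5). Each of the $k+1$ points loses one more, through equality of the two values or vanishing of the determinant. The total loss is at least $(q-1)k+k+1>qk$. ∎

From now on we replace $F$ by $F^\lambda$. This changes neither $U$, the $\sigma_j$, the $Z_j$ nor any growth, so Lemmas B.4–B.6 and C.1 remain valid.

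Given a sequence $\epsilon_n\to0$, write $f_n\preceq\epsilon_n^a$ if $\|f_n\|_{C^r}=O(\epsilon_n^{a-\eta'})$ for all $r$ and all $\eta'>0$. By (F2), for a sequence bounded in every $C^r$ it suffices to check this in $L^1$.

**Lemma C.2.** *Every $x_0\in U$ is the center of a ball $B$, with $\overline B\subset U$, that has the following property for $p\in\{1,2\}$. If $g_n\preceq\epsilon_n$ and $\mathcal E_pg_n\preceq\epsilon_n^{1+\theta}$ on $B$ for some $\theta>0$, then $\mathcal O_pg_n\preceq\epsilon_n^{1+\theta'}$ on $B$ for some $\theta'>0$.*

*Proof.* Fix pivots at $x_0$, and put $\Delta=\prod_{i\ne j}|H_jZ_i|^2$, using the Frobenius norm. Let $\mathcal X_R$ be the set of $R$-jets of $m$ potentials that have invertible pivots and satisfy the rank equations through stage $R$. Let $\mathcal B_R\subset\mathcal X_R$ consist of the jets with $\Delta\ne0$ for which some jet $g$ solves $\mathcal E_pg=0$ through stage $R$ and has $\mathcal O_pg\ne0$. These sets are semialgebraic over $\mathbb Q$.

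The count in the proof of Lemma B.6 applies stage by stage, and its error terms depend only on $d,k,m$. Every point of $\mathcal B_R$ therefore has transcendence degree at most
$$(me-1+o(1))\binom{R+k}{k}.$$
By (F1), the same bound holds on the closure of $\mathcal B_R$. By Lemma B.4, there is an $R$ for which the jet of $(u_j)_j$ at $x_0$ lies outside this closure.

Take a compact semialgebraic neighborhood of that jet in $\mathcal X_R$ that misses $\mathcal B_R$. On its product with the unit sphere of jets $g$, the function $\Delta|\mathcal O_pg|$ vanishes wherever the truncated equations hold. Łojasiewicz's inequality and homogeneity in $g$ give, on a ball $B$ around $x_0$,
$$\Delta\,|\mathcal O_pg|\le C\,\|\mathcal E_pg\|_{C^R(B)}^{\gamma}\,\|g\|_{C^R(B)}^{1-\gamma}. \tag{10}$$

By Lemma B.5(1), $\Delta$ does not vanish to infinite order at $x_0$. After shrinking $B$, some directional derivative of $\Delta$ of finite order is bounded away from zero. The one-dimensional sublevel estimate, applied along lines in that direction, gives $|\{x\in B:\Delta(x)<t\}|\le Ct^c$ for some $c>0$.

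Take $t=\epsilon_n^{\gamma\theta/2}$. Use (10) where $\Delta\ge t$, and use $\mathcal O_pg_n\preceq\epsilon_n$ elsewhere. This gives $\|\mathcal O_pg_n\|_{L^1(B)}=O(\epsilon_n^{1+\theta'})$ for some $\theta'>0$, and (F2) completes the proof. ∎

### C.2 Proof of Theorem 4.1, Part 1

Suppose that the bound fails. Then there are $G_n\in\mathcal K$ such that $\epsilon_n=\operatorname{err}(G_n)$ and $\delta_n=\|\nabla\phi_{G_n}-\nabla\phi_F\|_{L^1(\rho)}$ satisfy $\epsilon_n>n\delta_n^{1-\eta}$. Since $\epsilon_n$ is bounded, $\delta_n\to0$. Moreover, $\delta_n\le\epsilon_n^{1+\theta}$, where $\theta=\eta/(1-\eta)\in(0,1)$. We pass to subsequences without comment.

**Step 1: reduction to normal graphs.** By compactness, $G_n\to G\in\mathcal K$, and $\nabla\phi_G=\nabla\phi_F$ a.e. By Theorem 3.1, the potentials of $G$ and $F$ agree up to order and affine functions. For an exposed generator, the image of $N_j$ is the set of points $(\nabla u_j(x),\langle x,\nabla u_j(x)\rangle-u_j(x))$, where $x\in\Omega$ is a point of differentiability. The manifolds of $G$ are thus translates of those of $F$, and $\epsilon_n\to0$.

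Permute and translate the manifolds of $G_n$ so as to attain $\operatorname{err}(G_n)$. They then converge smoothly to those of $F$. They can therefore be written as $\{F(s)+\zeta_n(s):s\in N_j\}$, where $\zeta_n$ is a normal field that tends to $0$ in $C^\infty$ and has $\sup_N|\zeta_n|=\epsilon_n$. In particular, $\zeta_n\preceq\epsilon_n$. Write the potentials of $F+\zeta_n$ as $u_j+w_j$, suppressing $n$.

By Lemma C.1, we can choose finitely many balls $B$ from Lemma C.2 such that the open sets $\sigma_j(\tfrac12B)$ cover $N_j$ for every $j$. Here $\tfrac12B$ is the concentric ball of half the radius.

**Step 2: the perturbations are nearly affine.** On each $\overline B$, the maxima in (2) are unique and uniformly nondegenerate. For large $n$, it follows that $w_j$ is smooth and tends to $0$ in $C^\infty(\overline B)$, that $u_j+w_j$ satisfies the rank equation, and that
$$w_j(x)=\big\langle\zeta_n(\sigma_j(x)),(x,-1)\big\rangle+O(\|\zeta_n\|_{C^1}^2). \tag{11}$$
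Thus $w_j\preceq\epsilon_n$. Expanding the rank equation to second order gives $Z_j^\top D^2w_jZ_j\preceq\epsilon_n^2$.

The translations in Step 1 changed $\phi_{G_n}$ by an affine function. By Poincaré's inequality, $\sum_jw_j$ is therefore within $O(\delta_n)$ in $L^1(B)$ of an affine function, which is necessarily $O(\epsilon_n)$. Subtract this function from $w_1$, and call the resulting tuple $g$. Then $g\preceq\epsilon_n$ and $\mathcal E_2g\preceq\epsilon_n^{1+\theta}$.

Lemma C.2 with $p=2$ gives $D^2g_jZ_j\preceq\epsilon_n^{1+\theta'}$. We may now apply it with $p=1$ to each tuple $\partial_ig$, and obtain $D^2w_j=o(\epsilon_n)$ uniformly on $B$. Along a subsequence, there are thus vectors $a_{j,B}\in\mathbb R^{d+1}$ such that
$$w_j(x)/\epsilon_n\longrightarrow\langle a_{j,B},(x,-1)\rangle\quad\text{uniformly on }B. \tag{12}$$

**Step 3: a better translation.** Let $\Pi_s$ be the orthogonal projection onto the normal space of $F(N_j)$ at $F(s)$. For $s\in\sigma_j(\tfrac12B)$, the fiber $\{x\in B:\sigma_j(x)=s\}$ is the intersection of $B$ with the plane (5), because it is open and closed in that intersection. It contains a $(d-k)$-ball of fixed radius. The corresponding vectors $(x,-1)$ are normal by (5), and they span the $(d-k+1)$-dimensional normal space with uniform constants. By (11) and (12),
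$$\zeta_n(s)/\epsilon_n\longrightarrow\Pi_sa_{j,B}\quad\text{uniformly on }\sigma_j(\tfrac12B).$$

Where two of these sets overlap, $a_{j,B}-a_{j,B'}$ is tangent to $F(N_j)$ on an open set. If this vector were nonzero, $F(N_j)$ would contain a line segment, whose midpoint could not be exposed. Since $N_j$ is connected, $a_{j,B}=a_j$ does not depend on $B$. Consequently,
$$F(s)+\zeta_n(s)-\epsilon_na_j=F(s)-\epsilon_n(I-\Pi_s)a_j+o(\epsilon_n)$$
uniformly on $N_j$. Up to $o(\epsilon_n)$, the right side is the image of $F(s)$ under the time-$\epsilon_n$ flow of a tangent vector field, and this flow is a bijection of $F(N_j)$. Translating the $j$-th manifold by $-\epsilon_na_j$ therefore gives $\operatorname{err}(G_n)=o(\epsilon_n)$, a contradiction. ∎

### C.3 Proof of Theorem 4.1, Part 2

Let $T=\nabla\phi_F$ and $f_G=\phi_G^*-\phi_F^*$. The excess population objective is
$$\mathcal R(G)=\int(\phi_G-\phi_F)\,d\rho+\int f_G\,d\mu=\int b_G\,d\rho,$$
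where $b_G(x)=\phi_G(x)+\phi_G^*(T(x))-\langle x,T(x)\rangle\ge0$.

**Step 1: the excess objective controls the map.** If $x$ has distance greater than $t$ from $\partial\Omega$, convexity and the definition of $\phi_G^*$ give
$$t\,|\langle T(x)-\nabla\phi_G(x),\mathbf e_i\rangle|\le b_G(x)+\phi_G(x+t\mathbf e_i)+\phi_G(x-t\mathbf e_i)-2\phi_G(x).$$
The functions $\phi_G$ are convex and uniformly Lipschitz on $\mathbb R^d$. The second difference therefore has integral $O(t^2)$ along each line in direction $\mathbf e_i$. The omitted boundary layer has measure $O(t)$. Hence $\|T-\nabla\phi_G\|_{L^1(\rho)}\le C(\mathcal R(G)/t+t)$, and optimizing in $t$ yields
$$\|T-\nabla\phi_G\|_{L^1(\rho)}\le C\sqrt{\mathcal R(G)}. \tag{13}$$

**Step 2: a variance bound.** Let $\mathcal Y$ be a closed ball containing the ranges of all $\nabla\phi_G$. For $t\in[0,1]$, set
$$\psi_t=\phi_F^*+tf_G,\qquad\phi_t(x)=\max_{q\in\mathcal Y}\{\langle x,q\rangle-\psi_t(q)\},\qquad\mu_t=(\nabla\phi_t)_\#\rho.$$
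Then $\phi_0=\phi_F$ and $\phi_1=\phi_G$ on $\Omega$. The function $\psi_t$ is convex with subgradients in $\overline\Omega$, so $\phi_t^*=\psi_t$ on $\mathcal Y$. The envelope theorem gives $\frac{d}{dt}\int\phi_t\,d\rho=-\int f_G\,d\mu_t$. Applying (F3) to $\mu$ and $\mu_t$, we find
$$\mathcal R(G)=\int_0^1\!\!\int f_G\,d(\mu-\mu_t)\,dt\ \ge\ c\operatorname{Var}_\mu(f_G). \tag{14}$$

**Step 3: concentration.** Let $\widehat{\mathcal R}$ be the empirical version of $\mathcal R$. The functions $f_G$ are uniformly bounded, and both $\mathcal R$ and $\widehat{\mathcal R}$ are Lipschitz in $G$ for the uniform norm. By (F2), $\mathcal K$ has a $1/n$-net with at most $\exp(Cn^\eta)$ elements.

Bernstein's inequality, (14) and a union bound over the net show that, for every $t>0$, with probability at least $1-\exp(-t)$,
$$\mathcal R(G)\le2\widehat{\mathcal R}(G)+C\,\frac{n^\eta+t}{n}\qquad\text{for all }G\in\mathcal K.$$
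Since $\widehat{\mathcal R}(\widehat G)\le0$, we obtain $\mathbb E\,\mathcal R(\widehat G)\le Cn^{\eta-1}$. Part 1, (13) and Jensen's inequality now give
$$\mathbb E\operatorname{err}(\widehat G)\le Cn^{-(1-\eta)^2/2}\le Cn^{-1/2+\eta}.\qquad∎$$
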